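# On the Number of Local Minima Created by Decentralized Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus strategy is gradient descent on a penalized network risk. When the local risks are heterogeneous and nonconvex, this function can have local minima that the aggregate risk does not have. We count them for scalar models with Gaussian heterogeneity on lattices of dimension $d\le3$. The same function is the energy of an elastic manifold in a random potential. There, the mean number of equilibria was known only for $d=1$ or for diverging model dimension, and the typical number was open even for $d=1$. We determine both growth rates up to constants, for heterogeneity with a finite correlation range. Near a flat minimum, a network of $K$ agents with step size $\mu$ has $\exp(\Theta(K\mu^{2d/(4-d)}))$ local minima. Curvature reduces the rate by a factor $e^{-\Theta(1/s)}$, where $s$ is the mean-square displacement predicted by a short-term model, but the rate remains positive. The proofs compare the true equilibria with this model in regimes where it is no longer a good approximation.

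## I. Introduction

In decentralized training, every agent holds its own model and averages it with those of its neighbors. With a constant step size, the consensus strategy is gradient descent on the sum of the local risks plus a disagreement penalty [3], [4]. For a fixed graph and a small enough step size, it approaches second-order stationary points of the aggregate risk [5]. This guarantee does not describe a network that grows while the step size stays fixed.

Cao, Yuan and Sayed [1], building on [2], study how distributed algorithms leave a given local minimum. They replace the true recursion by a *short-term model*, in which gradients and Hessians are frozen at the minimizer. The model shows that heterogeneity displaces the agents by $\mu$ times the inverse graph Laplacian applied to the local gradients. Their analysis applies when this displacement is small. On a large sparse graph it need not be small, and displaced agents can settle in features of their own risks that cancel in the aggregate. The network may then have many local minima of its own.

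On a lattice, counting these minima is an open problem from the theory of disordered systems. The penalized risk is the energy of an elastic manifold in a random potential, and the short-term model becomes Larkin's random-force model [6]. Fyodorov, Le Doussal, Rosso and Texier [7] expressed the mean number of equilibria through the mean absolute determinant of a random Schrödinger operator. They evaluated its growth rate for the continuum line, by asymptotic and numerical methods. They left the determinant unevaluated for $d\ge2$, and singled out the typical (quenched) rates and the count of stable equilibria as challenging problems. The later results [8], [9] let the model dimension diverge, as does the recent work [10] on free energies. We consider two questions:

- *At what rate does the number of local minima grow with the size of the network?*
- *Does curvature of the aggregate risk remove these minima beyond a threshold, as it does when the model dimension diverges?*

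The contributions are as follows.

(1) We bound the mean number of all equilibria for $d\le3$. Their mean density is the law of the short-term model multiplied by a mean determinant. We control this determinant by expanding it around an auxiliary Hessian that a feedback term keeps positive definite.

(2) We prove a matching lower bound on the expected logarithm of the number of local minima. The main step shows that the short-term model lies, in stochastic order, between the least and the greatest equilibrium. This needs no smallness condition.

(3) Together, these bounds identify the order of the mean and typical growth rates, for all equilibria and for the stable ones. They also show that the threshold found in [8], [9] becomes a crossover for scalar models.

## II. Preliminaries

### A. Problem statement

Place $K=L^d$ agents on the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, where $d\in\{1,2,3\}$. Agent $x$ has the risk

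$$J_x(w)=\tfrac{\nu}{2}w^2+V_x(w),\qquad w\in\mathbb R,\quad \nu>0 .$$

**Assumption 1 (Gaussian heterogeneity).** The $V_x$ are independent copies of a centered stationary Gaussian process $V$ with $C^2$ paths and $\operatorname{Var}V''(0)=1$. □

**Assumption 2 (Finite range).** The covariance of $V$ has compact support. □

Assumption 1 is the model of [7]. White noise convolved with a smooth bump satisfies both assumptions after normalization. The aggregate risk $K^{-1}\sum_xJ_x$ has the law of $\frac\nu2w^2+K^{-1/2}V(w)$. It therefore has a single critical point with probability tending to one.

### B. The consensus strategy

Let $\Delta u(x)=\sum_{y\sim x}(u(y)-u(x))$, and take the combination matrix $A=I+\Delta/(4d)$. The consensus recursion is

$$u_n=Au_{n-1}-\mu\,\mathrm{col}\{J_x'(u_{n-1}(x))\}.$$

It is gradient descent, with step $1/(4d)$, on

$$\mathcal P(u)=\tfrac12\langle u,(m^2-\Delta)u\rangle+\sigma\sum_xV_x(u(x)),\qquad \sigma=4d\mu,\quad m^2=4d\mu\nu. \tag{1}$$

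Its equilibria are the solutions of

$$(m^2-\Delta)u(x)=f_x(u(x)),\qquad f_x=-\sigma V_x'. \tag{2}$$

We call the $f_x$ *forces*. Let $N_{\rm eq}$ be the number of equilibria and $N_{\min}$ the number of local minima of $\mathcal P$.

We also consider (1) and (2) on finite sets $\Lambda\subset\mathbb Z^d$, in particular on cubes $Q_r=\{x:|x|_\infty<r\}$. There the boundary values are zero unless stated otherwise, and $m=0$ is allowed. Write $H_\Lambda=m^2-\Delta$ and $G_\Lambda=H_\Lambda^{-1}$. A *supersolution* satisfies (2) with $\ge$, and a *subsolution* with $\le$.

Throughout, $m\le1$ and $0<\sigma\le\sigma_0$. The positive constants $\sigma_0,c,C$ depend only on $d$ and the law of $V$, and $c,C$ may change from line to line.

## III. Local minima of the network risk

### A. The short-term model

Following [1], freeze the local gradients at the minimizer $w^\star=0$ of the mean risk, and use the common Hessian $\nu$. With $\xi=\mathrm{col}\{V_x'(0)\}$, this gives the recursion $u_n'=(A-\mu\nu I)u'_{n-1}-\mu\xi$. Its equilibrium is

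$$u^\circ=-\sigma G_\Lambda\,\xi . \tag{3}$$

On the torus, as $L\to\infty$, the mean square of $u^\circ(x)$ is of the order of

$$s=\sigma^2m^{d-4}. \tag{4}$$

This corresponds to the term $\mu^2f_{con}$ in [1], without the Hessian weighting and with the curvature kept inside the inverse. We also define

$$\ell_c=\sigma^{-2/(4-d)},\qquad \kappa(r)=\sigma r^{2-d/2}=(r/\ell_c)^{2-d/2}.$$

For $m=0$, the size of $u^\circ$ on $Q_r$ is of order $\kappa(r)$. It reaches order one at the Larkin length $\ell_c$.

We repeatedly use *shift invariance*. For deterministic $p$, the family $(V_x(p(x)+\cdot))_x$ has the same law as $(V_x)_x$. Hence adding deterministic forces or boundary values translates the set of solutions, in law, by the solution of the corresponding linear problem. Also, $V(-\,\cdot)$ has the law of $V$, so every statement about supersolutions has a counterpart for subsolutions.

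### B. Lemmas

The first three lemmas use only Assumption 1 and concern all equilibria. The first is the Kac–Rice identity of [7].

**Lemma 1 (Mean density of equilibria).** *Let $\zeta$ be a standard Gaussian vector, and set*

$$Z_\Lambda=\frac{\mathbb E\,|\det(H_\Lambda+\sigma\operatorname{diag}\zeta)|}{\det H_\Lambda}.$$

*The expected number of equilibria in a Borel set $\mathcal A$ is $Z_\Lambda\,\mathbb P(u^\circ\in\mathcal A)$. Almost surely, all equilibria are nondegenerate. Moreover, $\mathbb EN_{\rm eq}$ and $\mathbb EN_{\min}$ are the same for all $V$ satisfying Assumption 1.*

*Proof.* See Appendix A. □

**Lemma 2 (Determinant bound).** *For every cube $\Lambda$, $\log Z_\Lambda\le C(1+|\Lambda|\ell_c^{-d})$. For the torus, with $m>0$ and $L$ large,*

$$\log Z_{\mathbb T}\le CK\ell_c^{-d}e^{-c/s}+2\log(1/m).$$

*Proof.* See Appendix B. □

These two lemmas transfer tail bounds from the short-term model to every equilibrium.

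**Lemma 3 (Size of equilibria).** *On $Q_R$, for $t\ge0$, each of the following holds with probability at least $1-e^{-t^2}$:*

*(a) $\|u^\circ\|_\infty\le C\kappa(R)(1+t)$. This remains true if $\xi$ is set to zero on a fixed subset.*

*(b) Every equilibrium $v$ satisfies $\|v\|_\infty\le C\kappa(R)\big(1+(R/\ell_c)^{d/2}+t\big)$.*

*Proof.* See Appendix C. □

The lower bound uses the order structure of (2).

**Lemma 4 (Comparison).** *(a) For locally Lipschitz forces of sublinear growth and given boundary values, there are a least solution $v^-$ and a greatest solution $v^+$. The least solution lies below every supersolution whose boundary values are at least as large. It increases with the forces and the boundary values. Its restriction to a subset is the least solution for its own boundary values there.*

*(b) Almost surely, whenever $D\le U$ are a subsolution and a supersolution on $\mathbb T$ with $D\ne U$, there is a local minimum of $\mathcal P$ between them.*

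*Proof.* See Appendix D. □

Write $\le_{\rm st}$ for the stochastic order of random vectors.

**Lemma 5 (The short-term model as a one-sided bound).** *Replacing $f_x(\cdot)$ by the constant $f_x(0)$ on a fixed set of sites increases the least solution in stochastic order. In particular,*

$$v^-\le_{\rm st}u^\circ\le_{\rm st}v^+ .$$

*Proof.* See Appendix E. □

The global minimizer also lies between $v^-$ and $v^+$, but it has lighter tails than the Gaussian vector $u^\circ$. This mismatch forces $v^-$ and $v^+$ apart.

**Lemma 6 (Global minimizer).** *Let $v^*$ minimize $\mathcal P$ on $Q_R$, where the $V_x$ may be set to zero on a fixed subset. For every $x$ and $t>0$,*

$$\mathbb P(|v^*(x)|\ge t)\le2\exp\big(-ct^4/\kappa(\min\{R,1/m\})^2\big).$$

*Proof.* See Appendix F. □

At the scale $\ell_c$, the mismatch gives the least solution a negative mean force. Accumulating this force over many cells produces a barrier. This is the only step that uses Assumption 2.

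**Lemma 7 (Barrier).** *There is $F=c\,\ell_c^{-2}$ with the following property. For all large $L$, there is a random function $\tilde U\ge0$ on $\mathbb T$ such that*

$$-\Delta\tilde U\ge f(\tilde U)+F,\qquad \mathbb P\big(\max_Q\tilde U>t\big)\le Ce^{-ct}$$

*for every cube $Q$ of side at most $\ell_c$ and every $t>0$.*

*Proof.* See Appendix G. □

### C. Number of local minima

**Theorem 1 (Growth rates).** *Let $d\in\{1,2,3\}$, $0<\sigma\le\sigma_0$ and $0<m\le1$. Under Assumptions 1 and 2,*

$$c\,\sigma^{\frac{2d}{4-d}}e^{-C/s}\;\le\;\liminf_{L\to\infty}\frac{\mathbb E\log N_{\min}}{K}\;\le\;\limsup_{L\to\infty}\frac{\log\mathbb EN_{\rm eq}}{K}\;\le\;C\,\sigma^{\frac{2d}{4-d}}e^{-c/s},$$

*where $s=\sigma^2m^{d-4}$. Under Assumption 1 alone, the same lower and upper bounds hold for the limit points of $K^{-1}\log\mathbb EN_{\min}$ and of $K^{-1}\log\mathbb EN_{\rm eq}=K^{-1}\log Z_{\mathbb T}$.*

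*Proof.* See Appendix H. □

In the parameters of the algorithm, $s\asymp\mu^{d/2}\nu^{d/2-2}$. If the minimum is flat, meaning $\nu\le\mu^{d/(4-d)}$, the exponential factors are of order one. The growth rate per agent is then of order $\mu^{2/3}$ on a ring, $\mu^2$ on a planar grid and $\mu^6$ on a cubic grid.

At a sharper minimum, the rate is exponentially small in $1/s$ but positive. In contrast, when the model dimension diverges, the rate per coordinate vanishes above a critical curvature [8], [9]. For $d=1$, the two regimes agree with the rates of order $1/\ell_c$ and $\exp(-8m^3/(3\sigma^2))$ that [7] obtained for $\mathbb EN_{\rm eq}$.

### D. Discussion

From [1], [2] we take the frozen model and its closed form in terms of heterogeneity and the graph. Those works show that its error is negligible. That approach cannot detect a second equilibrium, because the model has only one. We instead use two exact relations with the true system, Lemmas 1 and 5. Larkin [6] introduced the same linearization for vortex lattices, and the order $\ell_c^{-d}$ is what his dimensional analysis suggests.

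Several other tools are borrowed. Lemma 4 is a standard comparison argument, known in this setting as the no-passing rule [11]. Lemma 6 adapts the shift-and-concentration method of Dembin, Elboim, Hadas and Peled [12]. The last step of Lemma 7 glues local supersolutions along a Lipschitz percolation surface, as in [13], [14]. Barriers in zero-mean media were constructed for $d=1$ in [15]. Lemma 2 uses the Boué–Dupuis formula [16], and its control of a matrix-valued martingale is in the spirit of stochastic localization [17]. The main new steps are the feedback construction in Lemma 2, and Lemma 5 with its cell version in Appendix G.

## IV. Conclusion

Decentralization on a low-dimensional lattice creates exponentially many local minima, even when the aggregate risk has only one. The short-term displacement governs their growth rate, and the mean and typical rates obey the same bounds. We have not identified the constants or proved that the rates converge as $L\to\infty$. The proofs use the order structure of scalar models. Vector models of fixed dimension and general graphs remain open.

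## Appendix A. Proof for Lemma 1

Let $\Psi(u)=u+\sigma G_\Lambda V'(u)$ and $H(u)=H_\Lambda+\sigma\operatorname{diag}V''(u)$, where $V'$ and $V''$ act sitewise. Then $D\Psi=G_\Lambda H$. The equation $\Psi(u)=p$ says that $u-p$ is an equilibrium for the potentials shifted by $p$. For measurable $\Theta\ge0$ and $\mathcal C=[0,1]^\Lambda$, the area formula gives

$$\int_{\mathcal C}\sum_{u:\Psi(u)=p}\Theta(u-p,H(u))\,dp=\int 1_{\mathcal C}(\Psi(u))\,\Theta\big(-\sigma G_\Lambda V'(u),H(u)\big)\frac{|\det H(u)|}{\det H_\Lambda}\,du .$$

Take expectations. By shift invariance, the expected integrand on the left does not depend on $p$. On the right, replace $(V'(u),V''(u))$ by $(V'(0),V''(0))$ and integrate over $u$. This yields

$$\mathbb E\sum_{u\text{ equilibrium}}\Theta(u,H(u))=\frac{\mathbb E\big[\Theta(u^\circ,H(0))\,|\det H(0)|\big]}{\det H_\Lambda}.$$

By stationarity, the Gaussian variables $V'(0)$ and $V''(0)$ are uncorrelated, hence independent. The claims follow by taking for $\Theta$ the indicators of $\{u\in\mathcal A\}$, $\{\det H=0\}$ and $\{H\succ0\}$. □

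## Appendix B. Proof for Lemma 2

We use the following standard random walk estimates [18], here and below. If $\Lambda\subset\mathbb Z^d$ has diameter at most $Cr$, then

$$G_\Lambda(x,y)\le C\gamma_r(x-y)\,e^{-cm|x-y|},\qquad \gamma_r(z)=r^{2-d}\Big(\frac r{1+|z|}\Big)^{d/3}. \tag{5}$$

For $m=0$ this follows from the usual bounds in each dimension $d\le3$. The exponential factor comes from stopping the walk at distance $|x-y|/2$. Indeed, a walk killed at rate $m^2$ travels a distance $r$ with probability at most $Ce^{-cmr}$.

**Step 1: a local norm.** For a symmetric matrix $G$ indexed by a set of diameter at most $4\ell$, write $G_{xy}=\gamma_\ell(x-y)\alpha_{xy}$ and define

$$\|G\|=\Big(\ell^{-2d}\sum_{x,y}\alpha_{xy}^{16}\Big)^{1/16},\qquad N(G)_{xy}=\Big(\sum_zG_{xz}^2G_{zy}^2\Big)^{1/2}.$$

Let $\circ$ denote the entrywise product. We claim that, with $\beta=C\ell^{2-d/2}$,

$$\|N(G)\|\le\beta\|G\|^2,\qquad \|G\circ G\|_{\rm op}\le\beta^2\|G\|^2,\qquad \|G\|_{\rm op}\le C\ell^2\|G\|. \tag{6}$$

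Abbreviate $\gamma_{xy}=\gamma_\ell(x-y)$. Since $8d/9<d$,

$$\Gamma:=\Big(\sum_{|z|\le C\ell}\gamma_\ell(z)^{8/3}\Big)^{3/4}\le C\ell^{4-5d/4}.$$

Also $\gamma_{xz}\gamma_{zy}\le C\gamma_{xy}(\gamma_{xz}+\gamma_{zy})$. Hölder's inequality gives

$$N(G)_{xy}^2\le C\gamma_{xy}^2\,\Gamma\Big(\sum_z\alpha_{xz}^{16}\Big)^{1/8}\Big(\sum_z\alpha_{zy}^{16}\Big)^{1/8}.$$

Dividing by $\gamma_{xy}^2$, taking eighth powers and summing proves the first bound. For the second, use Hölder's inequality and then Young's inequality with exponents $7/4,7/4,7/6$:

$$\sum_{x,y}|W_xW_y|G_{xy}^2\le\ell^{d/4}\|G\|^2\Big(\sum_{x,y}|W_xW_y|^{8/7}\gamma_{xy}^{16/7}\Big)^{7/8}\le\ell^{d/4}\,\Gamma\,\|G\|^2|W|^2 .$$

Taking $W\equiv1$ bounds the Frobenius norm of $G$, which proves the third.

**Step 2: from local to global bounds.** Cover $\Lambda$ by at most $C(1+|\Lambda|\ell^{-d})$ boxes $\Lambda_j\subset\Lambda$ of diameter at most $4\ell$, with bounded overlap. Choose $\chi_j$ supported in $\Lambda_j$ and $C/\ell$-Lipschitz on $\Lambda$, with $\sum_j\chi_j^2=1$.

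Let $H$ be $-\Delta$ plus a diagonal matrix. Suppose that its principal submatrices $H_j$ on $\Lambda_j$ are positive definite, with inverses $G^j$. Expanding the quadratic forms gives

$$\sum_j\langle\chi_jv,H\chi_jv\rangle-\langle v,Hv\rangle=\sum_{\{x,y\}\text{ edge}}\sum_j(\chi_j(x)-\chi_j(y))^2v(x)v(y)\le C_0\ell^{-2}|v|^2 .$$

Put $Y_j=1/\|G^j\|$. By (6), there is a constant $y_*$ such that $Y_j\ge y_*$ implies $H_j\succeq2C_0\ell^{-2}$. If this holds for all $j$, then $H\succeq\frac12\sum_j\chi_jH_j\chi_j$.

The map $v\mapsto(\chi_jv)_j$ is an isometry, so the operator Jensen inequality gives $H^{-1}\preceq2\sum_j\chi_jG^j\chi_j$. The Schur product theorem, bounded overlap and (6) now give

$$H\succeq C_0\ell^{-2},\qquad \|H^{-1}\circ H^{-1}\|_{\rm op}\le\varepsilon/\sigma^2,\qquad \varepsilon:=C\sigma^2\beta^2. \tag{7}$$

Set $a=\max\{m^2,M_2\ell_c^{-2}\}$ and $\ell=\lceil M_1a^{-1/2}\rceil$. For $H=a-\Delta$ with $a\le1$, (5) gives $\|G^j\|\le CM_1^{-d/16}$. We fix the constants in this order:

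- $M_1$, so that $Y_j\ge3y_*$ for this matrix;
- $M_2$, so that $\varepsilon\le1/9$ and $\theta:=\sigma^2\beta^2/y_*^2\le1/9$;
- $\sigma_0$, so that $a\le1$.

Note that $\theta\le C\sigma^2a^{d/2-2}$.

**Step 3: an auxiliary Hessian.** Let $B_t$ be a standard Brownian motion in $\mathbb R^\Lambda$. We construct $\hat H_t=a-\Delta+\operatorname{diag}X_t$, with $X_0=0$. Let $g_t$ be the diagonal of $\hat H_t^{-1}$, and let $T_t=\hat H_t^{-1}\circ\hat H_t^{-1}$.

Regard $Y_j$ as a function of $X$. The entries of $G^j$ are nonnegative, because $H_j$ is positive definite with nonpositive off-diagonal entries. Hence $\nabla Y_j\ge0$ entrywise. By Cauchy–Schwarz, $|(G\operatorname{diag}(\delta)G)_{xy}|\le|\delta|\,N(G)_{xy}$, so (6) gives $|\nabla Y_j|\le\beta$.

With $\varphi(z)=2(1/z-2)_+$ and $z_j(0)=1$, consider the system

$$dX=\sigma\,dB+(\sigma^2g+r)\,dt,\qquad r=\sum_jr^j,\qquad r^j=\frac{\sigma^2}{y_*}\varphi(z_j)\nabla Y_j,$$

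$$dz_j=dS_j+\varphi(z_j)\,d\langle S_j\rangle,\qquad dS_j=\frac{\sigma}{y_*}\langle\nabla Y_j,dB\rangle .$$

The coefficients are locally Lipschitz on the open set where $\hat H\succ0$ and all $z_j>0$. A strong solution therefore exists up to a maximal time, and $d\langle S_j\rangle\le\theta\,dt$. We show that it continues to time $1$.

Let $g^j$ be the diagonal of $G^j$. By the Schur complement formula, $g\ge g^j$ on $\Lambda_j$. Itô's formula gives

$$dG^j=-G^j\operatorname{diag}\big(\sigma\,dB+[\sigma^2(g-g^j)+r]\,dt\big)G^j,$$

and the vector in square brackets is at least $r^j$. For $E^z=Ge_ze_z^{\sf T}G$, Hölder's inequality gives

$$\sum_zD^2\|G\|[E^z,E^z]\le15\|N(G)\|^2/\|G\|\le15\beta^2\|G\|^3.$$

Consequently,

$$dY_j\ge\langle\nabla Y_j,\sigma\,dB+r^jdt\rangle-\frac{8\sigma^2\beta^2}{Y_j}dt=y_*\,dz_j-\frac{8\sigma^2\beta^2}{Y_j}dt .$$

As long as $Y_j\ge y_*$ and $t\le1$, this implies $Y_j\ge3y_*-y_*-8\theta y_*>y_*$. Thus $Y_j$ never reaches $y_*$, and (7) holds for $\hat H_t$ throughout.

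Next, Itô's formula gives

$$d(z_j-\log z_j)\le(1-1/z_j)\,dS_j+\big(10-\varphi(z_j)^2/8\big)\,d\langle S_j\rangle . \tag{8}$$

Here we used $\frac1{2z^2}-\frac{\varphi}{z}\le8-\frac{\varphi^2}4$ and $\varphi\le2+\frac{\varphi^2}8$. A local supermartingale that is bounded below has a finite limit. Hence each $z_j$ stays in a compact subset of $(0,\infty)$, and the solution exists on $[0,1]$.

The feedback $r^j$ vanishes until $z_j$ reaches $1/2$. By the exponential martingale inequality, this happens with probability at most $e^{-1/(8\theta)}$. Also $|r^j|^2dt=\sigma^2\varphi(z_j)^2d\langle S_j\rangle$. Apply (8) from that hitting time and use bounded overlap. With the notation $\|r\|_2^2=\mathbb E\int_0^1|r|^2dt$, we obtain

$$\|r\|_2^2\le C\sigma^2(1+|\Lambda|a^{d/2})\,e^{-1/(8\theta)}. \tag{9}$$

Finally, Itô's formula gives

$$d\log\det\hat H=\sigma\langle g,dB\rangle+\big(\tfrac12\sigma^2|g|^2+\langle g,r\rangle\big)dt,\qquad dg=-\sigma T\,dB-Tr\,dt . \tag{10}$$

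**Step 4: expansion around the auxiliary Hessian.** For bounded measurable $\Xi$, the formula of [16] states that

$$\log\mathbb Ee^{\Xi(B_1)}=\sup_\eta\mathbb E\Big[\Xi\Big(B_1+\int_0^1\eta\,dt\Big)-\frac12\int_0^1|\eta|^2dt\Big].$$

The supremum is over progressively measurable $\eta$ with $\|\eta\|_2<\infty$. Given $\eta$, put

$$q=\sigma\eta-\sigma^2g,\qquad b=a-m^2,\qquad W=\int_0^1(q-r)\,dt-b\mathbb 1 .$$

Then $H_\Lambda+\sigma\operatorname{diag}(B_1+\int_0^1\eta\,dt)=\hat H_1+\operatorname{diag}W$. For every real $\lambda$ we have $|1+\lambda|\le e^{\lambda+\lambda^2/2}$. Applying this to the eigenvalues of $\hat H_1^{-1}\operatorname{diag}W$ and using (7),

$$\log|\det(\hat H_1+\operatorname{diag}W)|\le\log\det\hat H_1+\langle g_1,W\rangle+\frac{\varepsilon}{2\sigma^2}|W|^2 . \tag{11}$$

By (7), the right side has a deterministic lower bound. So (11) also holds when the left side is truncated to $[-n,n]$, for large $n$. We may therefore apply the variational formula to the truncation and let $n\to\infty$.

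Subtract $\frac12\int|\eta|^2dt$ from the right side of (11), take expectations and use (10). The terms in $|g|^2$ cancel, which leaves

$$\log\det\hat H_0-b\langle g_0,\mathbb 1\rangle+\mathbb E\int_0^1\langle g_1-g_t,q_t-r_t\rangle dt-b\,\mathbb E\langle g_1-g_0,\mathbb 1\rangle+\frac{\varepsilon\,\mathbb E|W|^2-\|q\|_2^2}{2\sigma^2}.$$

Since $q$ and $r$ are adapted, the martingale part of $g_1-g_t$ contributes nothing. By (7), its drift part has $L^2$ norm at most $\varepsilon\|r\|_2/\sigma^2$. With $\Sigma=\|q\|_2+\|r\|_2+b|\Lambda|^{1/2}$, the last three terms are thus at most $(3\varepsilon\Sigma^2-\|q\|_2^2)/(2\sigma^2)$. Because $\varepsilon\le1/9$, this bound can be made independent of $q$:

$$\log Z_\Lambda\le\sum_k\vartheta\Big(\frac b{\lambda_k+m^2}\Big)+\frac{5\varepsilon}{\sigma^2}\big(\|r\|_2^2+b^2|\Lambda|\big),\qquad \vartheta(t)=\log(1+t)-\frac t{1+t}. \tag{12}$$

Here $\lambda_k$ are the eigenvalues of $-\Delta$ on $\Lambda$, indexed by frequency.

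If $a=m^2$, then $b=0$ and $\theta\le Cs$. Also $a^{d/2}=\ell_c^{-d}s^{-d/(4-d)}$. Both claims then follow from (9), after reducing $c$ to absorb the power of $s$.

Otherwise $a=M_2\ell_c^{-2}$ and $s\ge c$. We have $\vartheta(t)\le\min\{t^2,\log(1+t)\}$ and $\lambda_k\ge c|k|^2|\Lambda|^{-2/d}$. Since $d<4$, the nonzero frequencies contribute at most $C(1+|\Lambda|a^{d/2})$ to (12). The zero frequency of the torus contributes at most $\log(a/m^2)\le2\log(1/m)$. Finally, $\varepsilon b^2/\sigma^2\le Ca^{d/2}$. Together with (9), this proves the lemma. □

## Appendix C. Proof for Lemma 3

The normalized sine eigenfunctions $e_k$ of $-\Delta$ on $Q_R$ satisfy

$$\lambda_k\ge c|k|^2/R^2,\qquad |e_k|\le CR^{-d/2},\qquad |e_k(x)-e_k(y)|\le CR^{-d/2}\min\{1,|k||x-y|/R\}. \tag{13}$$

Since $\sum_k|k|^{-7/2}<\infty$, it follows that

$$\operatorname{Var}u^\circ(x)\le C\kappa(R)^2,\qquad \mathbb E|u^\circ(x)-u^\circ(y)|^2\le C\kappa(R)^2(|x-y|/R)^{1/2}.$$

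Deleting entries of $\xi$ only reduces these variances. Dudley's entropy bound and the Borell–TIS inequality [19] give (a). For (b), apply (a) with $t^2$ replaced by $t^2+\log Z_{Q_R}$, and use Lemmas 1 and 2. □

## Appendix D. Proof for Lemma 4

(a) Let $\psi$ solve the linear problem with zero force and the given boundary values. By sublinear growth, the solutions form a bounded set, and $\psi\mp tG_\Lambda\mathbb 1$ are a subsolution and a supersolution for all large $t$. The Gaussian forces have sublinear growth almost surely.

On bounded sets, the map $u\mapsto u-\delta\big((m^2-\Delta)u-f(u)\big)$ preserves order for small $\delta$. Start it from a subsolution lying below all solutions and below a given supersolution. The iterates increase to a solution with the same two properties. This proves the existence of $v^-$ and the comparison statement, and monotonicity follows. The argument for $v^+$ is symmetric.

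If the restriction of $v^-$ to a subset were not least, replacing it by the least solution there would give a smaller supersolution. This is impossible.

(b) Let $u$ minimize $\mathcal P$ subject to $D\le u\le U$. Where $u(x)=U(x)$,

$$\partial_x\mathcal P(u)=\partial_x\mathcal P(U)+\sum_{y\sim x}(U-u)(y)\ge0 .$$

The reverse inequality holds where $u(x)=D(x)$. Together with minimality, this shows that $u$ is an equilibrium.

The same identity shows that either $u=U$, or $u<U$ everywhere, and likewise for $D$. Since $D\neq U$, at least one constraint is inactive at every site. The lowest eigenvector of the Hessian has positive entries, so $u$ can be moved along it in at least one direction. The lowest eigenvalue is therefore nonnegative, and by Lemma 1 it is positive. □

## Appendix E. Proof for Lemma 5

We first record a general fact. Let $(u_t)_{t\in\mathbb R}$ be a deterministic nondecreasing family of vectors, $u$ a random vector and $\Phi$ a real random variable. Then

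$$\mathbb P(u\le u_t)\ge\mathbb P(\Phi\le t)\ \text{ for all }t\quad\Longrightarrow\quad u\le_{\rm st}u_\Phi . \tag{14}$$

Indeed, for a decreasing Borel set $\mathcal D$, the set $I=\{t:u_t\in\mathcal D\}$ is a decreasing subset of $\mathbb R$. Hence $\mathbb P(u\in\mathcal D)\ge\sup_{t\in I}\mathbb P(\Phi\le t)=\mathbb P(\Phi\in I)$.

Fix a site $x$ and condition on the forces elsewhere. Let $u_t$ be the least solution when $f_x$ is replaced by the constant $t$. If $f_x(u_t(x))\le t$, then $u_t$ is a supersolution of the original problem, so $v^-\le u_t$. By independence and stationarity, this event has probability $\mathbb P(f_x(0)\le t)$.

By (14), freezing the force at $x$ increases the least solution in stochastic order. Repeat this site by site. Freezing all sites gives $u^\circ$, and the claim for $v^+$ follows by symmetry. □

## Appendix F. Proof for Lemma 6

Write $\mathcal E(u,v)=\langle u,H_{Q_R}v\rangle$ and $\mathcal E(u)=\mathcal E(u,u)$. Let $e\ne0$ be deterministic and supported on $n$ sites. Let $W(a)$ be the minimum of $\mathcal P$ when each $V_y$ is replaced by $V_y(ae(y)+\cdot)$. Testing with $v^*-ae$ gives

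$$W(a)\le W(0)-a\,\mathcal E(v^*,e)+\tfrac12a^2\mathcal E(e).$$

Thus $|\mathcal E(v^*,e)|\ge t$ implies $W(0)-W(a)\ge t^2/(2\mathcal E(e))$ for one of $a=\pm t/\mathcal E(e)$.

Condition on the potentials outside the support of $e$. Then $W(a)$ and $W(0)$ have the same law. Each is an infimum of jointly Gaussian variables with variances at most $C\sigma^2n$. Gaussian concentration about their common median gives

$$\mathbb P(|\mathcal E(v^*,e)|\ge t)\le4\exp\Big(-\frac{ct^4}{\mathcal E(e)^2\sigma^2n}\Big). \tag{15}$$

For dyadic $r\le4R$, let $\Lambda_r=Q_R\cap(x+Q_r)$, and let $\Lambda_{1/2}=\emptyset$. Put $e_r=G_{\Lambda_r}(x,\cdot)-G_{\Lambda_{r/2}}(x,\cdot)$. Then

$$v^*(x)=\sum_r\mathcal E(v^*,e_r),\qquad \mathcal E(e_r)=e_r(x)\le Cr^{2-d}e^{-cmr}.$$

The inequality follows from (5) and the maximum principle in $\Lambda_{r/2}$.

Consider the Orlicz norm associated with $e^{t^4}-1$. By (15), the norm of $\mathcal E(v^*,e_r)$ is at most $C(\kappa(r)e^{-cmr})^{1/2}$. These norms sum to at most $C\kappa(\min\{R,1/m\})^{1/2}$, which proves the lemma. □

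## Appendix G. Proof for Lemma 7

In this appendix $m=0$.

**Step 1: one cell exerts a negative mean force.** Let $P=M\ell$, where $M\ge16$ and $\ell$ are integers. Consider the cell $\Omega=Q_P$, with forces $f_x$ on the core $Q_\ell$ and zero force elsewhere. Let $\rho$ be the uniform probability vector on the core, and let $\tau=\sigma\ell^{d/2}=\ell^{d-2}\kappa(\ell)$. Define the increasing functional

$$\Phi[v]=\max_{|x|_\infty=P-1}\frac{v(x)}{(G_\Omega\rho)(x)} .$$

Suppose that $v=G_\Omega\phi$ with $\phi$ supported on the core. The ratio at $x$ then equals $\langle h_x,\phi\rangle$, where $h_x=G_\Omega(x,\cdot)/(G_\Omega\rho)(x)$.

The function $h_x$ is positive and harmonic in $Q_{P-1}$, and its average on the core is one. Harnack's inequality and the difference estimate for harmonic functions [18, Sec. 6.3] give $|\nabla h_x|\le C/P$ and $|h_x-1|\le C/M$ on $Q_{4\ell}$.

Take a smooth cutoff $\chi$ at scale $\ell$, equal to one on $Q_\ell$ and zero outside $Q_{2\ell}$. Then $|\Delta\chi|\le C\ell^{-2}$ and $|\Delta(\chi(h_x-1))|\le C/(M\ell^2)$. For any $w$ with $-\Delta w=\phi$ on $Q_{2\ell}$, summation by parts yields

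$$\Big|\Phi[v]-\sum_y\phi(y)\Big|\le\frac C{M\ell^2}\sum_{Q_{3\ell}}|w|,\qquad |\Phi[v]|\le\frac C{\ell^2}\sum_{Q_{3\ell}}|w| . \tag{16}$$

Apply the first bound to the short-term model, with $w=G_{Q_{3\ell}}\phi$. Here $\sum_y\phi(y)$ is a centered Gaussian variable with standard deviation of order $\tau$. By (5), the error term has mean at most $C\tau/M$. Fix $M$ large. Writing $(\cdot)_-$ for the negative part, Lemma 5 gives

$$\mathbb E\min\{\Phi[v^-]_-,\tau\}\ge\mathbb E\min\{\Phi[u^\circ]_-,\tau\}\ge c\tau .$$

On the other hand, $v^-\le v^*$. The second bound in (16), with $w=v^*$, and Lemma 6 give

$$\mathbb E\,\Phi[v^-]_+^2\le C\ell^{2d-4}\kappa(P)\le C\tau^2/\kappa(\ell).$$

Take $\ell=\lceil M'\ell_c\rceil$ with $M'$ a large constant. Then $\hat\Phi=\max\{\Phi[v^-],-\tau\}$ satisfies

$$\mathbb E\hat\Phi\le-c\tau,\qquad \mathbb E\hat\Phi^2\le C\tau^2 . \tag{17}$$

**Step 2: the forces of many cells add up.** Let $R=(2n+1)P$. The cube $Q_R$ consists of the cells $\Omega_j=2Pj+\Omega$, $|j|_\infty\le n$, and the *walls* between them. Let $v$ be the least solution on $Q_R$ with forces $f_x+F$. We claim that there are $F=c\ell_c^{-2}$, $h=cn^2$ and a constant $C_1$ such that

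$$v\le-h\ \text{ on }\{|x|_\infty\le R/2\},\qquad \|v\|_\infty\le C_1h, \tag{18}$$

with probability tending to one as $n\to\infty$, uniformly in $\sigma$.

Freeze the forces outside the cores, and call the frozen field $\zeta$. Write $G=G_{Q_R}$. By Lemma 5 and shift invariance,

$$v\le_{\rm st}G(\zeta+F)+u,$$

where $u$ is independent of $\zeta$ and is the least solution with forces on the cores only.

Next fix a cell $\Omega_j$ and condition on the forces outside it. Let $u_t$ be the least solution when its forces are replaced by $t\rho_j$, where $\rho_j$ is the translate of $\rho$. In that cell, $u_t=\psi_t+tG_{\Omega_j}\rho_j$ with $\psi_t$ harmonic. Let $v_t$ be the least solution in the cell for the potentials shifted by $\psi_t$. By shift invariance, $\Phi[v_t]$ has the law of $\Phi[v^-]$ from Step 1.

Suppose that $\Phi[v_t]\le t$, and replace $u_t$ by $\psi_t+v_t$ inside the cell. The new function solves the original equation there. It has not increased at any site adjacent to the exterior of the cell. It is therefore a supersolution, so $u\le u_t$ outside $\Omega_j$. Applying (14) to one cell after another gives

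$$v\le_{\rm st}G\Big(\zeta+F+\sum_j\hat\Phi_j\rho_j\Big)\quad\text{on the walls}, \tag{19}$$

where the $\hat\Phi_j$ are independent copies of $\hat\Phi$.

For $|x|_\infty,|y|_\infty\le3R/4$ we have $G(x,y)\ge cR^{2-d}$ [18]. Also $G\mathbb 1\le R^2$. By (17), the mean of the right side of (19) in this region is at most $FR^2-c\tau n^dR^{2-d}$. For suitable $F=c\ell_c^{-2}$ and $h=cn^2$, this is at most $-3h$.

We now bound the fluctuations. Lemma 3(a) gives $\mathbb E\|G\zeta\|_\infty\le C\kappa(R)\le Cn^{3/2}$. Let $\phi=\sum_j(\hat\Phi_j-\mathbb E\hat\Phi)\rho_j$ and $a_k^2=\mathbb E\langle e_k,\phi\rangle^2$. By (17), $a_k\le C\sigma$ and $\sum_ka_k^2\le C\sigma^2n^d$. Use (13), split the sum at $|k|=n$, and apply Cauchy–Schwarz to the high frequencies:

$$\mathbb E\|G\phi\|_\infty\le CR^{2-d/2}\sum_k\frac{a_k}{|k|^2}\le C\kappa(R)\big(n^{(d-1)/2}+n^{d-2}\big)\le Cn^{3/2}.$$

Hence, with probability $1-O(n^{-1/2})$, we have $v\le-2h$ on the walls in $\{|x|_\infty\le3R/4\}$.

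On this event, consider a cell meeting $\{|x|_\infty\le R/2\}$. By Lemma 4(a), $v$ lies below the least solution in that cell with boundary value $-2h$. By Lemmas 5 and 3(a), that solution exceeds $-h$ somewhere with probability at most $Ce^{-cn^4}$. A union bound over the cells proves the first part of (18). The second part follows from Lemma 3(b) with $t=n^{d/2}$.

**Step 3: gluing.** Choose a product grid of centers $x_j\in\mathbb T$ with gaps between $R/2$ and $R$. Call $j$ and $j'$ adjacent if $|x_j-x_{j'}|_\infty\le3R/2$. Each index has at most $7^d$ adjacent indices, including itself.

For integers $k\ge0$, call $(j,k)$ *open* if there is a solution on $x_j+Q_R$, with forces $f_x+F$, that

- has boundary value $(k+C_1)h$,
- takes values in $[kh,(k+2C_1)h]$, and
- is at most $(k+C_1-1)h$ within distance $R/2$ of $x_j$.

By (18), the probability $\delta$ that a site is closed tends to zero as $n\to\infty$. The state of $(j,k)$ depends only on the forces in this box and this range of heights. By Assumption 2, every finite set of sites contains a fraction $c_2$ of mutually independent sites, where $c_2$ does not depend on $n$.

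Allow a step from $(j,k)$ to $(j,k+1)$ if $(j,k)$ is closed. Allow a step from $(j,k)$ to $(j',k-1)$ if $k\ge1$ and $j'$ is adjacent to $j$. Let $k_j$ be the highest level in column $j$ that can be reached from level zero.

If $k_j\ge k$, then a self-avoiding path of some length $i\ge k$ leads from level zero to $(j,k)$. It contains at least $i/2$ closed sites. For a large constant $n$, therefore,

$$\mathbb P(k_j\ge k)\le\sum_{i\ge k}\big((7^d+1)\delta^{c_2/2}\big)^i\le2^{1-k}.$$

By construction, $(j,k_j)$ is open, and $|k_j-k_{j'}|\le1$ for adjacent indices. Let $U_j$ be the corresponding solution. Let $\tilde U(x)$ be the minimum of $U_j(x)$ over the boxes that contain $x$.

A boundary point $y$ of box $j$ lies within $R/2$ of an adjacent center $x_{j'}$. Hence

$$\tilde U(y)\le(k_{j'}+C_1-1)h\le(k_j+C_1)h=U_j(y).$$

So if $\tilde U(x)=U_j(x)$, then $\tilde U\le U_j$ at all neighbors of $x$. This shows that $-\Delta\tilde U\ge f(\tilde U)+F$. Finally, $0\le\tilde U\le(k_j+2C_1)h$ on box $j$, where $h$ is now a constant and $R\asymp\ell_c$. This gives the tail bound. □

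## Appendix H. Proof for Theorem 1

The upper bound follows from Lemmas 1 and 2, and the middle inequality from Jensen's inequality. The last assertion follows from the first, because by Lemma 1 the mean counts do not depend on the choice of $V$. It remains to prove the lower bound.

**Case 1: $m\le c_0/\ell_c$, for a small constant $c_0$.** By Lemma 7, $\mathbb E\tilde U(x)\le C_2$. Put $b=20C_2$.

Choose $n\ge cK/R^d$ smooth bumps $0\le\theta_j\le1$ with disjoint supports of radius $R$. They satisfy $\theta_j(x_j)=1$ at their centers and $|\Delta\theta_j|\le C/R^2$. For $\omega\in\{0,1\}^n$, let $p_\omega=b\sum_j\omega_j\theta_j$. If $R$ is a large multiple of $\ell_c$ and $c_0$ is small, then

$$|(m^2-\Delta)p_\omega|\le F .$$

Apply Lemma 7 and its mirror image to the potentials shifted by $p_\omega$. This gives a supersolution $p_\omega+\tilde U$ and a subsolution $p_\omega-\tilde D$ of (2), with $\tilde U,\tilde D\ge0$. They are distinct because $F>0$. By Lemma 4(b), a local minimum $u_\omega$ lies between them.

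Now let $\omega$ be uniform and independent of the potentials. By Markov's inequality, the estimate $1\{u_\omega(x_j)>b/2\}$ differs from $\omega_j$ with probability at most $0.1$. Let $\mathsf H$ denote Shannon entropy and $\mathsf h$ the binary entropy. Fano's inequality, applied to each coordinate, gives

$$\mathbb E\log N_{\min}\ge\mathsf H(u_\omega\mid V)\ge\mathsf H(\omega)-\mathsf H(\omega\mid u_\omega,V)\ge n\big(\log2-\mathsf h(0.1)\big)\ge cK\ell_c^{-d}.$$

**Case 2: $m>c_0/\ell_c$.** Here $s=\kappa(1/m)^2\le C$. Let

$$n=\lceil M(1+1/s)\rceil,\qquad R=n\lceil1/m\rceil,\qquad b_0=C_3n^3,\qquad b=b_0+n,$$

where $C_3$ and then $M$ are large constants. Apply Lemma 7 and its mirror image to the potentials shifted by $\pm b_0$. This gives a supersolution $U\ge b_0$ and a subsolution $D\le-b_0$ of (2) on $\mathbb T$.

Place at least $cK/R^d$ cubes $x_j+Q_R$ with disjoint closures. In cube $j$, let $v_j^-$ be the least solution with boundary value $b$. Let $v_j^+$ be the greatest solution with boundary value $-b$. For a constant $t\ge2$, call the cube *good* if

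1. $v_j^-(x_j)<t\le v_j^+(x_j)$;
2. $v_j^-\ge-b_0$ and $v_j^+\le b_0$ in the cube;
3. $U\le b$ and $D\ge-b$ on its boundary.

By shift invariance, the boundary values translate the laws of $v_j^\mp$ by $\pm b\psi$. Here $\psi\ge0$ solves the linear problem with boundary value one. At the center, $b\psi(x_j)\le Cn^3e^{-cn}\le1$.

We need a lower bound on the variance of $u^\circ$ at the center. Put $r=\lceil1/m\rceil$. Comparison with $(r^2-|x|_2^2)/(2d+m^2r^2)$ gives $\sum_yG_{Q_r}(0,y)\ge cr^2$. By Cauchy–Schwarz and domain monotonicity, the variance is at least $cs$.

Lemma 5, and Lemma 6 together with $v^-\le v^*$, now give

$$\mathbb P(v_j^+(x_j)\ge t)\ge e^{-Ct^2/s},\qquad \mathbb P(v_j^-(x_j)\ge t)\le2e^{-ct^4/s}.$$

Since $s\le C$, a large constant $t$ makes the second probability at most half the first. Condition 1 then has probability at least $\pi_0=e^{-C/s}$, with $C$ independent of $M$.

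Since $R/\ell_c\le Cn$, Lemma 3(b) shows that condition 2 fails with probability at most $2e^{-n^2}$. By Lemma 7, condition 3 fails with probability at most $Cn^de^{-cn}$. For large $M$, each cube is therefore good with probability at least $\pi_0/2$.

Assign a bit $\omega_j$ to each good cube. Where $\omega_j=0$, replace $U$ by $\min\{U,v_j^-\}$. Where $\omega_j=1$, replace $D$ by $\max\{D,v_j^+\}$. By condition 3, the resulting functions are still a supersolution and a subsolution. By condition 2 they are ordered, and they differ outside the cubes.

Lemma 4(b) gives a local minimum between them. By condition 1, its value at $x_j$ is at least $t$ exactly when $\omega_j=1$. Different assignments therefore give different local minima, and

$$\mathbb E\log N_{\min}\ge c\,\pi_0K/R^d\ge cKm^dn^{-d}e^{-C/s}\ge cK\ell_c^{-d}e^{-C'/s}.$$

Since $\ell_c^{-d}=\sigma^{2d/(4-d)}$, the theorem follows. □
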